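\documentclass[10pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{cond}[theorem]{Condition}
\newcommand{\test}[1]{\langle #1\rangle}
\DeclareMathOperator{\eq}{eq}
\DeclareMathOperator{\STAB}{STAB}

\begin{document}

\title{Minimum Compact Linearization with Overlapping Assignment Constraints:
Doubly Exponential Bounds on LP Size and, under ETH, on Running Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mallach formulated the search for a smallest compact linearization of a binary
quadratic problem in $n$ variables as a covering problem, and solved it by linear
programming for disjoint assignment constraints. We determine how far this extends
in terms of the largest number $\kappa$ of constraints connected by overlaps.
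The covering problem has an algorithm with running time, and its polytope has an
extended formulation of size, $2^{O(\kappa2^\kappa)}n^{O(1)}$. Neither bound can be
lowered to $2^{2^{(1-\varepsilon)\kappa}}n^{O(1)}$ for any $\varepsilon>0$. This holds
unconditionally for formulations, and under the Exponential Time Hypothesis (ETH) for
algorithms. The two size measures behave differently under approximation. The number
of variables can be approximated within $1+\varepsilon$ in time
$2^{O(\kappa^3/\varepsilon)}n^{O(1)}$, whereas under ETH any constant factor for the
number of equations still takes time doubly exponential in $\kappa$. Finally, the
covering problem is NP-hard even if all constraints but one are disjoint.
\end{abstract}

\section{Introduction}

We consider quadratic programs in binary variables $x_i$, $i\in N=\{1,\dots,n\}$,
whose constraints include the assignment equations
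\begin{align}
 \textstyle\sum_{i\in A_k}x_i&=1 &&\text{for all }k\in K. \label{assign}
\end{align}
The sets $A_k$ are nonempty and cover $N$. The products $x_ix_j$ of the program form a
set $E$ of pairs $(i,j)$, which we treat as unordered and where $i=j$ is allowed.
A \emph{compact linearization} selects sets $B_k\subseteq N$, multiplies the $k$-th
equation by each $x_j$ with $j\in B_k$, and writes a continuous variable
$y_{ij}=y_{ji}\ge0$ for each product:
\begin{align}
 \textstyle\sum_{i\in A_k}y_{ij}&=x_j &&\text{for all }k\in K,\ j\in B_k. \label{compact}
\end{align}
Let $F$ be the set of pairs that occur in~\eqref{compact}. Our subject is the cost of
finding sets $B_k$ that give a correct linearization with few equations and few
variables.

\emph{Related Work.}
The method is due to Liberti~\cite{Liberti}. It is a sparse form of the
reformulation-linearization technique~\cite{AS} and an alternative to the inequalities
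of Glover and Woolsey~\cite{GW}. Mallach~\cite{Mallach} corrected its consistency
conditions and gave a mixed-integer program that minimizes
$w_{eqn}\sum_k|B_k|+w_{var}|F|$ subject to them. We call this covering problem MCL.
For pairwise disjoint sets $A_k$, he proved that the program is totally unimodular and
gave a polynomial combinatorial algorithm. For overlapping sets he proposed a heuristic.
The method was later extended to other linear constraints~\cite{M17,M18,M21}.
NP-hardness for unrestricted overlap is to be expected of such a covering problem, and we
do not claim it as new. We know of no earlier bounds in terms of the number of
overlapping constraints. Raghunathan et al.~\cite{RCBN} studied the complexity of a
related selection problem for recursive McCormick linearizations.

Doubly exponential lower bounds under ETH are known for some other problems in NP,
such as edge clique cover~\cite{CPP}. Closest in technique are Foucaud et
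al.~\cite{Foucaud}, who address exponentially many objects by subsets of a small
ground set. We use this idea too, together with superimposed codes~\cite{KS}.
Our bound on formulations is obtained by a reduction from a theorem of G\"o\"os,
Jain and Watson~\cite{GJW}.

\emph{Contribution.}
Join $k,l\in K$ if $A_k\cap A_l\neq\emptyset$, and let $\kappa$ be the largest size
of a connected component of this graph. Mallach's polynomial case is $\kappa=1$.
We extend both the algorithm and the linear programming description to every $\kappa$,
at a cost of $2^{O(\kappa2^\kappa)}n^{O(1)}$. Our main result is that a dependence of
$2^{2^{(1-o(1))\kappa}}$ is necessary. This is unconditional for extended formulations
of the polytope of MCL. For algorithms it holds under ETH, for all nonnegative weights
that are not both zero. In this sense his results extend up to
$\kappa=(1-\varepsilon)\log\log n$ and not to $\kappa=(1+\varepsilon)\log\log n$.
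All logarithms are binary.

We also separate the two terms of the objective. The number of variables has an
approximation scheme with running time $2^{O(\kappa^3/\varepsilon)}n^{O(1)}$. For the
number of equations, ETH excludes even the factor $\kappa^{1/2-\varepsilon}$ in time
$2^{2^{\kappa^\varepsilon}}n^{O(1)}$. Lastly, large components are hard in a very simple
form: MCL is NP-hard when one set is added to a family of disjoint pairs.
All statements concern linearizations that obey Mallach's conditions.

\emph{Outline.}
Sect.~\ref{s:cover} restates the covering problem. The upper bounds are proved in
Sect.~\ref{s:upper} and the doubly exponential lower bounds in Sect.~\ref{s:lower}.
Sect.~\ref{s:star} treats a single overlapping constraint, and Sect.~\ref{s:end}
discusses what remains open.

\section{Compact Linearization as a Covering Problem}\label{s:cover}

Mallach~\cite{Mallach} showed that~\eqref{assign} and~\eqref{compact} force
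$y_{ij}=x_ix_j$ for binary $x$ and all $(i,j)\in F$ under two conditions, which we
combine into one.

\begin{cond}\label{cond}
Every $(i,j)\in F$ lies in some $A_k\times B_k$ and in some $B_l\times A_l$.
\end{cond}

We call $\alpha(i)=\{k: i\in A_k\}$ the \emph{type} of $i$, and we describe the sets
$B_k$ by $\beta(i)=\{k: i\in B_k\}$. Condition~\ref{cond} then reads
\begin{align}
 \alpha(i)\cap\beta(j)\neq\emptyset\iff\alpha(j)\cap\beta(i)\neq\emptyset
 &&\text{for all }i,j\in N, \label{sym}
\end{align}
and $F$ consists of the pairs for which both sides hold. In particular, whether
$(i,j)\in F$ depends only on the types of $i$ and $j$. The partners of $i$ in $F$ form
the set $F(i)=\bigcup_{k\in\beta(i)}A_k$.

A \emph{solution} is a map $\beta$ with~\eqref{sym} and $E\subseteq F$. It has
$\eq(\beta)=\sum_i|\beta(i)|$ equations. MCL asks for a solution that minimizes
$w_{eqn}\eq(\beta)+w_{var}|F|$. Throughout, the weights are arbitrary fixed nonnegative
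rationals, not both zero. Let $z_{ik}$ indicate $k\in\beta(i)$ and let $f_{ij}$ indicate
$(i,j)\in F$. The vectors $(z,f)$ of the solutions are the feasible points of Mallach's
program, and we denote their convex hull by $P$. An \emph{extended formulation} of $P$
is a linear system whose solution set has $P$ as an affine image. Its \emph{size} is its
number of inequalities. Passing to a face or to an affine image of a polytope does not
increase the minimum size.

For a component $C\subseteq K$, put $N_C=\bigcup_{k\in C}A_k$. If $i\in N_C$ and
$j\in N_D$, then~\eqref{sym} involves only $\beta(i)\cap D$ and $\beta(j)\cap C$.
Thus MCL splits into at most $n^2$ independent \emph{pieces}, one for each unordered
pair of components $C,D$, including $C=D$. In a piece, the variables of $N_C$ choose
subsets of $D$ and those of $N_D$ choose subsets of $C$. Both size measures add up over
the pieces, and $P$ is the product of their polytopes.

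The solutions have a simple form if every constraint has a variable of its own.

\begin{lemma}\label{blocks}
Suppose that for each $k\in K$ there is a variable $\bar a_k$ of type $\{k\}$.
Then~\eqref{sym} holds if and only if $B_l=\bigcup_{k:(k,l)\in Q}A_k$ for all $l$, where
$Q$ is a symmetric relation on $K$. In this case $F=\bigcup_{(k,l)\in Q}A_k\times A_l$.
\end{lemma}

\begin{proof}
Assume~\eqref{sym} and let $Q=\{(k,l):k\in\beta(\bar a_l)\}$. Taking $j=\bar a_l$ shows
that $i\in B_l$ if and only if $\alpha(i)$ meets $\beta(\bar a_l)$. This is the formula
for $B_l$, and the case $i=\bar a_k$ shows that $Q$ is symmetric. Conversely, for
symmetric $Q$, both sides of~\eqref{sym} say that $Q$ meets $\alpha(i)\times\alpha(j)$.
\end{proof}

In this situation a piece has at most $2^{\kappa^2}$ solutions. The doubly exponential
behavior below comes from solutions that are not built from such blocks.

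\section{Algorithms for Small Components}\label{s:upper}

The first result combines enumeration with a disjunctive formulation in the sense of
Balas~\cite{Balas}.

\begin{theorem}\label{upper}
MCL can be solved in time $2^{O(\kappa2^\kappa)}n^{O(1)}$, and $P$ has an extended
formulation of size $2^{O(\kappa2^\kappa)}n^{O(1)}$.
\end{theorem}

\begin{proof}
Consider the piece of $C$ and $D$. For $i\in N_C$, the set $F(i)$ depends only on
$\alpha(i)\subseteq C$, and it is one of at most $2^\kappa$ unions of sets $A_k$,
$k\in D$. So we can list at most $(2^\kappa)^{2^\kappa}$ candidates for $F$. We discard
those that miss a required product of the piece and, if $C=D$, those that are not
symmetric. The solutions that belong to a remaining candidate $F$ arise by choosing,
independently for each $i\in N_C\cup N_D$, a set $\beta(i)$ from the family
$\mathcal S(F,i)$ of all $S$ with $\bigcup_{k\in S}A_k=F(i)$. This family has at most
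$2^\kappa$ members. We discard $F$ if one of the families is empty. Taking smallest
members and comparing the candidates solves the piece.

For the formulation, use variables $\lambda_F\ge0$ and $\mu_{F,i,S}\ge0$ for
$S\in\mathcal S(F,i)$, with
\[
 \sum_F\lambda_F=1,\qquad \sum_S\mu_{F,i,S}=\lambda_F,\qquad
 f_{ij}=\sum_{F\ni(i,j)}\lambda_F,\qquad z_{ik}=\sum_F\sum_{S\ni k}\mu_{F,i,S}.
\]
Every solution satisfies this system. Conversely, a feasible $(z,f)$ is the expectation
of the random solution that picks $F$ with probability $\lambda_F$ and then
$\beta(i)=S$ with probability $\mu_{F,i,S}/\lambda_F$.
\end{proof}

If only the variables count, a small error saves one exponential. The proof uses
exhaustive sampling as in~\cite{AKK}. Where Mallach's algorithm adds equations until
consistency is reached, ours deletes them.

\begin{theorem}\label{scheme}
For $0<\varepsilon\le1$, a solution whose number of variables $|F|$ is at most
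$1+\varepsilon$ times the minimum can be computed deterministically in time
$2^{O(\kappa^3/\varepsilon)}n^{O(1)}$.
\end{theorem}

\begin{proof}
We again treat one piece. Let $\beta^*$ be a solution whose set $F^*$ is smallest, and
let $t=\lceil2\kappa/\varepsilon\rceil$. Draw $t$ independent uniform samples from each
of the at most $2\kappa$ sets $A_k$ of the piece. Among the at most $\kappa$ indices that
$i$ may choose, let $\beta^0(i)$ contain those $k$ whose samples all lie in $F^*(i)$.
Then $\beta^*(i)\subseteq\beta^0(i)$.

Every product outside $F^*$ that $\beta^0$ creates has the form $(i,j)$ with
$k\in\beta^0(i)$ and $j\in A_k\setminus F^*(i)$. Fix $i$ and $k$, and put
$\theta=|A_k\cap F^*(i)|/|A_k|$. As $t(1-\theta)\theta^{t-1}\le1$, the expected number
of such $j$ is
\[
 |A_k|(1-\theta)\theta^t\le\theta|A_k|/t\le|F^*(i)|/t.
\]
The sum over $i$ and $k$ is at most $2\kappa|F^*|/t\le\varepsilon|F^*|$. Hence, for some
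choice of samples, $\beta^0$ creates at most $(1+\varepsilon)|F^*|$ products.

By~\eqref{sym}, a sample $j$ lies in $F^*(i)$ if and only if
$\alpha(i)\cap\beta^*(j)\ne\emptyset$. So $\beta^0$ is determined by the list of the sets
$\beta^*(j)$ of the samples. The algorithm tries all of the at most $2^{2\kappa^2t}$
possible lists. For each one it starts from the resulting map $\beta=\beta^0$ and applies
the following rule as long as possible: if $k\in\beta(i)$ and some $j\in A_k$ has
$\alpha(i)\cap\beta(j)=\emptyset$, delete $k$ from $\beta(i)$. The final map
satisfies~\eqref{sym}. The algorithm returns the best final map that creates all
required products.

For the correct list, the inclusions $\beta^*(i)\subseteq\beta(i)$ persist, because
$k\in\beta^*(i)$ and $j\in A_k$ imply $\alpha(i)\cap\beta^*(j)\neq\emptyset$. The final
map thus lies between $\beta^*$ and $\beta^0$. It is a solution of the claimed size.
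\end{proof}

\section{Doubly Exponential Lower Bounds}\label{s:lower}

We use two standard consequences of ETH~\cite{IPZ,JS}. Satisfiability of 3-CNF formulas
with $\sigma$ clauses cannot be decided in time $2^{o(\sigma)}$, and the largest size
of a stable set in a graph with $\nu$ vertices and maximum degree three cannot be
computed in time $2^{o(\nu)}$.

\subsection{Two-Sided Instances}

In a \emph{two-sided} instance, $K$ is the disjoint union of $K_1$ and $K_2$. The
\emph{left} variables $N_1$ have types in $K_1$, the \emph{right} variables $N_2$ have
types in $K_2$, and $E\subseteq N_1\times N_2$. Equations that multiply a constraint by
a variable of its own side belong to pieces without required products and can be
dropped. We therefore assume that $\beta(i)$ always lies on the side opposite to $i$.

We will first build such instances without asking whether~\eqref{assign} is solvable, or
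even whether all $A_k$ are nonempty. The following \emph{completion} repairs this.
On each side $s\in\{1,2\}$, add a new index $*_s$ and a variable of type $K_s$. Then, for
each type $T$ now present on that side, add one variable of type
$(K_s\setminus T)\cup\{*_s\}$. Finally, put into $E$ all pairs of a left and a right
variable of which at least one is new. Every variable now has a partner of complementary
type on its side. So each product in $E$ equals $1$ at some binary solution
of~\eqref{assign}.

\begin{lemma}\label{complete}
A solution of the completion restricts to a solution of the original instance.
An original solution with all $\beta(i)$ nonempty extends to the completion with one
more equation for each old variable. If every old variable occurs in an old product,
then optimal solutions restrict to optimal solutions.
\end{lemma}

\begin{proof}
Old types contain no new index, which gives the first claim. To extend a solution, add
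the opposite new index to each old $\beta(i)$, and give each new variable any set of
constraints that covers the whole opposite side. Both sides of~\eqref{sym} then hold for
all left-right pairs with a new variable. Conversely, every solution of the completion
has this form, because all these pairs are required and there are variables of type
$\{*_s\}$. Under the last hypothesis all original solutions extend. The objective value
of an extension is the original value plus a term that depends only on the covers chosen
for the new variables. This proves the last claim.
\end{proof}

Both reductions start from a graph $G=(V,H)$ with nonempty sets $c(v)\subseteq K_1$.
The left variables are copies of each vertex $v$, all of type $c(v)$, and one variable
for each edge $e=uv$, of type $c(e)=c(u)\cup c(v)$. The right variables are
\emph{tests}. For $S\subsetneq K_2$, a test $\test S$ has type $K_2\setminus S$. In any
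solution, therefore,
\begin{align}
 (i,\test S)\notin F\iff\beta(i)\subseteq S\iff\alpha(i)\cap\beta(\test S)=\emptyset.
 \label{testeq}
\end{align}

\begin{lemma}\label{tests}
In an instance of this form, the following holds.
\begin{enumerate}
\item[(a)] Let $\beta$ be a solution, let $i$ and $j$ be copies of the two ends of an edge
$e$, and let $\test S$ be a test with $\beta(i)\cup\beta(j)\subseteq S$. Then
$(e,\test S)\notin F$.
\item[(b)] Given sets $\gamma(v)\subseteq K_2$, put $V_S=\{v:\gamma(v)\subseteq S\}$.
Suppose that for every test $\test S$, the set $\bigcup_{v\in V_S}c(v)$ contains $c(v')$
only if $v'\in V_S$. Then~\eqref{sym} holds for the map with $\beta(v)=\gamma(v)$ for all
copies of $v$, $\beta(uv)=\gamma(u)\cup\gamma(v)$, and
$\beta(\test S)=K_1\setminus\bigcup_{v\in V_S}c(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), $\beta(\test S)$ avoids $\alpha(i)$ and $\alpha(j)$ by~\eqref{testeq}, so it avoids
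their union $\alpha(e)$. In (b), consider a test $\test S$ and a left variable. For a copy
of $v$, each of the two intersections in~\eqref{sym} is empty exactly if $v\in V_S$. For
an edge, each is empty exactly if both ends lie in $V_S$.
\end{proof}

We also need the usual greedy construction of superimposed codes~\cite{KS}.

\begin{lemma}\label{super}
Let $p\ge2$ be even, $L\ge2$, and $b=p\lceil\log L\rceil$. In time $2^{O(pb)}$ one can find
$L$ subsets of size $b$ of a ground set of size $6pb$ such that
\begin{enumerate}
\item[(i)] none of them is contained in a union of at most $p$ others, and
\item[(ii)] a set of size at most $pb/8$ meets fewer than $p/2$ of them in $b/2$ or more
elements.
\end{enumerate}
\end{lemma}

\begin{proof}
View a word of length $b$ over $6p$ letters as the set of its pairs (place, letter).
Let $g=b/p$. The fraction of words that share at least $g$ elements with a given word is
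at most $\binom bg(6p)^{-g}\le(\mathrm e/6)^g<1/L$. So we can greedily pick $L$ words whose
pairwise intersections are smaller than $b/p$. This gives (i). A set that contains half of
each of $p/2$ of these words has at least
$\frac p2\cdot\frac b2-\binom{p/2}2\frac bp>pb/8$ elements, which gives (ii).
\end{proof}

\subsection{Exact Solutions and Extended Formulations}

A \emph{code of length $r$} for a graph assigns to its vertices distinct nonempty sets
$c(v)\subseteq[r]=\{1,\dots,r\}$ of equal size such that, for every edge $uv$, the union
$c(u)\cup c(v)$ contains no third set $c(v')$. We write $\STAB(G)$ for the convex hull of
the incidence vectors of the stable sets of $G$.

\begin{lemma}\label{reduce}
Let $G=(V,H)$ have $m\ge1$ edges and a given code of length $r$. In time $2^{O(r)}$ one can
construct an instance of MCL with $\kappa=r+2$ and $|K|\le2\kappa$ such that $\STAB(G)$ is
an affine image of $P$, and every optimal solution is mapped to a maximum stable set.
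\end{lemma}

\begin{proof}
Let $b$ be the common size of the sets $c(v)$. We take $K_1=[r]$ and let $K_2$ be a
separate copy of $[r]\cup\{0\}$. The right side has the following tests:
\begin{itemize}
\item $m+1$ copies of $\test{c(v)}$ for each vertex $v$,
\item one test $\test S$ for every other subset $S\subseteq K_2$ of size $b$,
\item one test $\test{c(e)}$ for each edge $e$.
\end{itemize}
The left side has $M=(r+1)(m+|N_2|)+1$ copies of each vertex, and the edge variables.
The set $E$ contains all left-right pairs, except that a copy of $v$ is not paired with the
copies of $\test{c(v)}$ or with the tests $\test{c(e)}$ for $e\ni v$. Since $|V|\le2^r$,
the instance has size $2^{O(r)}$.

\emph{From solutions to stable sets.}
For a solution $\beta$, let $I=\{v:(v,\test{c(v)})\notin F\}$. This does not depend on
the choice of copies, as copies have equal types. If both ends of an edge $e$ were in $I$,
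then~\eqref{testeq} and Lemma~\ref{tests}(a) would give $(e,\test{c(e)})\notin F$, although
this pair lies in $E$. Hence $I$ is stable.

Let $i$ be a copy of $v$. Suppose that $|\beta(i)|\le b$ and $\beta(i)\neq c(v)$. Then
$\beta(i)$ lies in a set $S\ne c(v)$ of size $b$, namely $\beta(i)$ itself or a superset that
contains $0$. This gives $(i,\test S)\in E\setminus F$, which is impossible. So either
$|\beta(i)|\ge b+1$, or $\beta(i)=c(v)$ and $v\in I$. Moreover, by Lemma~\ref{tests}(a), each
test $\test{c(e)}$ is paired in $F$ with all copies of at least one end of $e$. Together,
\begin{align}
 \eq(\beta)\ge M\big((b+1)|V|-|I|\big),\qquad
 |F|\ge|N_1||N_2|-M\big((m+1)|I|+m\big). \label{low}
\end{align}

\emph{From stable sets to solutions.}
For a stable set $J$, put $\gamma(v)=c(v)$ if $v\in J$, and $\gamma(v)=c(v)\cup\{0\}$
otherwise. If $|S|=b$, then $V_S=\{v\in J:c(v)=S\}$. If $S=c(e)$, then $V_S=J\cap e$ by the
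definition of a code. In both cases $|V_S|\le1$. As the sets $c(v)$ are distinct, nonempty
and of equal size, Lemma~\ref{tests}(b) applies and yields a map $\beta_J$ with product set
$F_J$. The left-right pairs outside $F_J$ are the pairs $(v,\test S)$ with $v\in V_S$, and
none of them lies in $E$. So $\beta_J$ is a solution, and its set $I$ equals $J$. The edge
variables and tests together have fewer than $M$ equations. Therefore
\begin{align}
 \eq(\beta_J)<M\big((b+1)|V|-|J|+1\big),\qquad
 |F_J|\le|N_1||N_2|-M(m+1)|J|. \label{high}
\end{align}

The two directions show that $(z,f)\mapsto(1-f_{v,\test{c(v)}})_{v\in V}$ maps $P$ onto
$\STAB(G)$. If $|I|<|J|$, then by~\eqref{low} and~\eqref{high} the solution $\beta_J$ has
strictly fewer equations and strictly fewer variables than $\beta$. So optimal solutions
give maximum stable sets, whatever the weights.

Every variable occurs in a product of $E$. By Lemma~\ref{complete}, the completed instance
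has the same two properties. Its two components have $r+1$ and $r+2$ constraints.
\end{proof}

Any code for $\nu$ vertices has length at least $\log\nu$. To obtain the sharp constant in
the second exponent, we need codes of almost this length. They exist once the edges are
subdivided. We use the routing theorem of Bene\v s~\cite{Benes}: for every permutation
$\pi$ of $\{0,1\}^d$, one can compute in time $2^{O(d)}$ permutations
$\mathrm{id}=\pi_0,\pi_1,\dots,\pi_{2d}=\pi$ such that $\pi_{t-1}(x)$ and $\pi_t(x)$ always
differ in at most one bit.

\begin{lemma}\label{code}
Fix $\Delta$. Given a graph $G_0$ with $\nu$ vertices and maximum degree at most $\Delta$,
one can compute in polynomial time a graph $G$ with a code of length $(1+o(1))\log\nu$,
where $G$ arises by inserting the same even number of vertices into each edge of $G_0$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil\sqrt{\log\nu}\rceil$ and $d=\ell^2$. Give the vertices of $G_0$ distinct
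\emph{positions} in $\{0,1\}^d$, and split the edges greedily into at most $2\Delta$
matchings. For each matching, route the permutation $\pi$ that exchanges the positions of
the ends of each of its edges. Replace each of its edges $uv$ by a path
$u,q_1,\dots,q_{2d},v$. If $u$ has position $x$, then $q_t$ gets position $\pi_t(x)$. In the
resulting graph $G$, the positions of adjacent vertices differ in at most one bit, and at
most $1+4\Delta d$ vertices share a position.

Cut each position into $\ell$ segments of $\ell$ bits. Call two vertices \emph{close} if
their positions differ in at most one segment. Each vertex is close to fewer than
$L=(1+4\Delta d)\ell2^\ell$ others. Color the vertices greedily with $L$ colors so that
distinct close vertices have different colors.

The set $c(v)$ consists of $\ell+1$ parts on disjoint ground sets. Each segment is encoded
injectively by a subset of size $\lfloor h/2\rfloor$ of a ground set of size $h$. As there
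are at least $2^h/(h+1)$ such subsets, $h=\ell+O(\log\ell)$ suffices. The color is encoded by
Lemma~\ref{super} with $p=2$, on $O(\log L)=O(\ell)$ elements. All sets $c(v)$ have equal
size. They are distinct, because position and color determine a vertex. The length is
$\ell^2+O(\ell\log\ell)=(1+o(1))\log\nu$.

Now let $c(v')\subseteq c(u)\cup c(v)$ for an edge $uv$ of $G$. By Lemma~\ref{super}(i), $v'$
has the color of one of the ends, say $u$. In each segment in which $u$ and $v$ agree, $v'$
agrees with them, since the encodings have equal size. So $v'$ is close to $u$, and hence
$v'=u$.
\end{proof}

\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] There is a family of instances with $\kappa\to\infty$, $|K|\le2\kappa$ and
$n=2^{O(\kappa)}$ on which every extended formulation of $P$ has size at least
$2^{2^{(1-o(1))\kappa}}$.
\item[(b)] Assume ETH. For no $\varepsilon>0$ and no choice of weights can MCL be solved in
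time $2^{2^{(1-\varepsilon)\kappa}}n^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G_0$ have $\nu$ vertices, $m_0\ge1$ edges and bounded degree. Lemmas~\ref{code}
and~\ref{reduce} give, in polynomial time, a subdivision $G$ and an instance with
$\kappa=(1+o(1))\log\nu$ and $n=2^{O(\kappa)}$.

(a) Consider the face of $\STAB(G)$ spanned by the stable sets that contain a vertex of each
pair $q_{2t-1},q_{2t}$ on each inserted path. If such a set contains the end $u$, it contains
$q_2,q_4,\dots,q_{2d}$ and so misses $v$. Conversely, every stable set of $G_0$ extends to
such a set by taking all odd or all even inner vertices of each path. So this face projects
onto $\STAB(G_0)$, and formulations of $P$ are at least as large as the smallest one of
$\STAB(G_0)$. By~\cite[Theorem~1 and Sect.~4.4]{GJW}, there is an infinite family of graphs
$G_0$ of bounded degree for which this size is
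$2^{\Omega(\nu/\log\nu)}\ge2^{2^{(1-o(1))\kappa}}$.

(b) Inserting two vertices into an edge raises the largest size of a stable set by exactly
one~\cite{Poljak}. The values for $G$ and $G_0$ thus differ by $dm_0$. An algorithm as in (b)
would compute the value for $G_0$ in time $2^{\nu^{1-\varepsilon+o(1)}}\nu^{O(1)}=2^{o(\nu)}$,
contrary to ETH.
\end{proof}

\begin{corollary}\label{threshold}
Fix $0<\varepsilon<1$. On instances with $\kappa\le(1-\varepsilon)\log\log n$, the polytope
$P$ has extended formulations of polynomial size and MCL is solvable in polynomial time.
On instances with $\kappa\le(1+\varepsilon)\log\log n$, the first statement is false, and
under ETH so is the second.
\end{corollary}

\begin{proof}
In the first case $\kappa2^\kappa=o(\log n)$, and Theorem~\ref{upper} applies. For the second
case, pad the instances above with one disjoint assignment constraint whose variables occur
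in no product, so that $\log n=\lceil2^{\kappa/(1+\varepsilon)}\rceil$. This is possible for
large $\nu$. Then $\log n=\nu^{1/(1+\varepsilon)+o(1)}$, so every polynomial in $n$ is
$2^{o(\nu/\log\nu)}$. The proof of Theorem~\ref{main} excludes this size and, under ETH, this
running time.
\end{proof}

\subsection{Approximating the Number of Equations}

We now show that, under ETH, Theorem~\ref{scheme} has no analogue for equations. We reduce
from label cover, in the regular form that Feige~\cite{Feige} obtained from the PCP
theorem~\cite{ALMSS} and parallel repetition~\cite{Raz}.

\begin{lemma}[\cite{ALMSS,Feige,Raz}]\label{lc}
There is a constant $\eta>0$ with the following property. Given $t\ge1$ and a 3-CNF formula
with $\sigma\ge2$ clauses, one can construct in time $\sigma^{O(t)}$ a simple bipartite graph
$G=(V,H)$ with degrees $3^t$ on one side and $5^t$ on the other, a label set $\Sigma$, and
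relations $R_e\subseteq\Sigma\times\Sigma$ for $e\in H$. If the formula is satisfiable, some
labeling $V\to\Sigma$ satisfies all relations. Otherwise, every labeling satisfies at most a
fraction $2^{-\eta t}$ of them.
\end{lemma}

\begin{theorem}\label{approx}
Assume ETH, and consider the minimization of the number of equations.
\begin{enumerate}
\item[(a)] For every constant $\rho\ge1$ there is a $\delta>0$ such that no algorithm
achieves the factor $\rho$ in time $2^{2^{\delta\kappa}}n^{O(1)}$.
\item[(b)] For $0<\varepsilon<1/2$, no algorithm achieves the factor
$\kappa^{1/2-\varepsilon}$ in time $2^{2^{\kappa^\varepsilon}}n^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\rho\ge2$ be an integer and $p=64\rho$. Apply Lemma~\ref{lc} with $t=O(\log\rho)$ chosen
so that $3^t\ge4p$ and $2^{-\eta t}<p^{-2}$, and let $m=|H|$. Lemma~\ref{super} with
$L=|V||\Sigma|$ gives sets $d(v,a)\subseteq[r]$ of size $b$ for $(v,a)\in V\times\Sigma$,
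where $r=6pb$. Put $c(v)=d(v,a_0)$ for a fixed label $a_0$.

Let $K_1$ and $K_2$ be copies of $[r]$. There is one test $\test S$ for each $S$ with
$|S|\le pb/8$. The left side has $M\deg(v)$ copies of each vertex $v$, which makes $2mM$
copies in total, and the edge variables. For $e=uv$, the pair $(e,\test S)$ belongs to $E$
unless $S\supseteq d(u,a)\cup d(v,a')$ for some $(a,a')\in R_e$. We then complete the
instance. The number of variables that are not vertex copies does not depend on $M$, and we
let $M$ be $r+1$ times this number. The construction takes time $\sigma^{O(t)}+2^{O(\kappa)}$,
and
\begin{align}
 \kappa=r+1=O(\rho^2\log\rho\,\log\sigma). \label{kappa}
\end{align}

\emph{If the formula is satisfiable, $4mMb$ equations suffice.}
Let the labels $a_v$ satisfy all relations, and put $\gamma(v)=d(v,a_v)$. By
Lemma~\ref{super}(ii), $|V_S|<p/2$ for every test. By Lemma~\ref{super}(i), the hypothesis of
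Lemma~\ref{tests}(b) holds. For the resulting map, $(uv,\test S)\notin F$ means
$S\supseteq d(u,a_u)\cup d(v,a_v)$, so such a pair is not in $E$. We thus have a solution.
All its sets $\beta(i)$ are nonempty, since fewer than $p/2$ sets of size $b$ cannot cover
$K_1$. Its extension to the completion has at most $2mM(b+1)+M\le4mMb$ equations.

\emph{If $4\rho mMb$ equations suffice, the formula is satisfiable.}
Restrict such a solution to the original instance, and let $\beta(v)$ denote a smallest set
among those of the copies of $v$. Then
\[
 \textstyle\sum_{uv\in H}\big(|\beta(u)|+|\beta(v)|\big)=\sum_{v}\deg(v)|\beta(v)|\le4\rho mb.
\]
So at least $m/2$ edges $e=uv$ satisfy $|\beta(u)|+|\beta(v)|\le8\rho b=pb/8$. For such an
edge, $S=\beta(u)\cup\beta(v)$ defines a test. By Lemma~\ref{tests}(a), $(e,\test S)$ is not
in $F$ and hence not in $E$. We can therefore fix $(a,a')\in R_e$ with
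$d(u,a)\cup d(v,a')\subseteq S$.

For each vertex $v$ with $|\beta(v)|\le pb/8$, let $\Lambda(v)$ be the list of all
$\lambda\in V\times\Sigma$ with $|d(\lambda)\cap\beta(v)|\ge b/2$. It has fewer than $p/2$
entries. For each of the edges above, both $(u,a)$ and $(v,a')$ lie in
$\Lambda(u)\cup\Lambda(v)$. Discard the edge if $(u,a)\in\Lambda(v)$ or $(v,a')\in\Lambda(u)$.
As $G$ is simple, each list entry causes at most one edge to be discarded. Since
$|V|\le2m/3^t$, we discard at most $|V|p/2\le m/4$ edges. At least $m/4$ edges remain, and
they have $(u,a)\in\Lambda(u)$ and $(v,a')\in\Lambda(v)$.

We finish with the usual random decoding of lists, cf.~\cite{Feige}. Give each vertex the
label of an independent uniform entry of its list, or any label if it has no entry.
The expected fraction of satisfied relations is at least
$\frac14(2/p)^2=p^{-2}>2^{-\eta t}$. So the formula is satisfiable.

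It follows that a $\rho$-approximation decides satisfiability. For (a), we may round $\rho$
up to an integer that is at least $2$. By~\eqref{kappa}, some $\delta>0$ gives
$2^{\delta\kappa}\le\sqrt\sigma$. The total time would be $2^{\sqrt\sigma}\sigma^{O(1)}$.
For (b), define $\tau>0$ by $\varepsilon(2\tau+1)=3/4$, and take
$\rho=\lceil(\log\sigma)^\tau\rceil$. Then $\kappa\le(\log\sigma)^{2\tau+1+o(1)}$. For large
$\sigma$ this gives
\[
 \kappa^{1/2-\varepsilon}\le(\log\sigma)^{\tau-1/4+o(1)}\le\rho,\qquad
 \kappa^\varepsilon\le(\log\sigma)^{3/4+o(1)}.
\]
In both cases the total time is $2^{o(\sigma)}$, contrary to ETH.
\end{proof}

\section{A Single Overlapping Constraint}\label{s:star}

One might hope to replace $\kappa$ by the number of constraints that must be removed to make
the others disjoint. Unless $\mathrm P=\mathrm{NP}$, this fails already when the number is one.

\begin{theorem}\label{star}
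For every choice of weights, MCL is NP-hard on instances in which all sets $A_k$ but one
have size two and are pairwise disjoint.
\end{theorem}

\begin{proof}
Scale the weights so that $w_{eqn}+w_{var}=1$. Let $G=(V,H)$ have $\nu\ge2$ vertices, and let
$D$ be a set of $4\nu$ further indices. Put $A_k=\{a_k,\bar a_k\}$ for $k\in V\cup D$. Let
$A_0$ consist of all $a_k$ and one more variable $\bar a_0$, so that $n_0=|A_0|=5\nu+1$.

Let $\theta=2\nu+1-w_{eqn}(\nu-1)$ and $t=\lfloor\theta\rfloor+1$, so that
$\nu\le t\le2\nu+2$. Orient the edges of $G$ arbitrarily. Add arcs from $V$ to $D$ until every
$k\in V$ has out-degree $\nu$. Then add undirected \emph{links} between $V$ and $D$ until, at
every $k\in V$, the incoming arcs and the links together number $t$. As $\nu+t\le|D|$, no pair
of indices has to be used twice. The set $E$ consists of $(\bar a_0,\bar a_0)$, of
$(\bar a_k,a_l)$ for each arc $k\to l$, and of $(\bar a_k,\bar a_l)$ for each link $kl$.

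By Lemma~\ref{blocks}, the solutions are given by the symmetric relations $Q$ that contain
$(0,0)$, all links, and one of $(k,l)$ and $(k,0)$ for each arc $k\to l$. For $k\ne0$, let
$\chi_k\in\{0,1\}$ indicate whether $(k,0)\in Q$. Both size measures are monotone in $Q$, so
we may take the smallest $Q$ for the given $\chi$. Counting the elements of the sets $B_l$ and
of $F$ gives
\begin{align*}
 \eq(\beta)&=n_0+(n_0+1)\sum_k\chi_k+\sum_{\text{links }kl}(4-\chi_k-\chi_l)
   +\sum_{k\to l}(1-\chi_k)(4-\chi_l),\\
 |F|&=\tbinom{n_0+1}2+n_0\sum_k\chi_k+\sum_{\text{links }kl}(3-\chi_k-\chi_l)
   +\sum_{k\to l}(1-\chi_k)(3-\chi_l).
\end{align*}
Up to a known constant, the objective is
$\sum_k\lambda_k\chi_k+\sum_{k\to l}\chi_k\chi_l$. For $k\in D$ we have
$\lambda_k\ge n_0-\nu>0$, so $\chi_k=0$ at an optimum. For $k\in V$,
\[
 \lambda_k=n_0-3\nu-w_{eqn}(\nu-1)-t=\theta-t\in[-1,0).
\]
If both ends of an edge of $G$ have $\chi=1$, then setting one of them to $0$ does not
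increase the objective. The minimum is therefore $\theta-t$ times the largest size of a stable
set in $G$, which is NP-hard to compute.
\end{proof}

\section{Conclusion and Final Remarks}\label{s:end}

Measured by the size $\kappa$ of the overlap components, the linear programming description
of Mallach's covering problem extends with polynomial size up to
$\kappa=(1-\varepsilon)\log\log n$ and not to $(1+\varepsilon)\log\log n$. Under ETH, the same
holds for exact polynomial algorithms. These are worst-case statements. In the instances of
Sect.~\ref{s:lower}, variables lie in many constraints, and we make no claim about special
systems such as the rows and columns of the quadratic assignment problem.

One gap remains. For the number of equations, the factor $\kappa$ is attainable in time
$4^\kappa n^{O(1)}$. In each piece, guess which constraints an optimum uses, and take all
blocks $A_k\times A_l$ of guessed constraints $k\in C$ and $l\in D$. Each variable in these
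blocks receives at most $\kappa$ equations, and it has at least one in the optimum. Under ETH,
Theorem~\ref{approx} excludes the factor $\kappa^{1/2-\varepsilon}$ in time
$2^{\kappa^{O(1)}}n^{O(1)}$. We do not know the right exponent between $1/2$ and $1$.

\end{document}
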